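# Monotonicity and efficiency in return level estimation for the Generalized Extreme-Value distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust fits of the Generalized Extreme-Value (GEV) distribution limit how far an observation can move an estimated return level. We study the direction of that move: can raising recorded floods lower the design flood? For the maximum likelihood and all minimum density power divergence estimators it does, on a set of observations of positive probability. We show that this is the price of using the model. No estimator that is monotone in the data improves on the empirical quantile in the local asymptotic minimax sense. More generally, we find the exact efficiency bound for estimators that fall by at most $\kappa\delta$ when observations rise by at most $\delta$, and construct one estimator attaining it for all shapes $\xi>-1/2$. For fixed $\kappa>0$ and growing return period $T$, the bound remains of the nonparametric order if $\xi>0$ and stays bounded if $\xi<0$. If $\xi=0$, it grows like $T^{2/(1+\sqrt{1+\kappa})}$, with an explicit constant and logarithmic factor.

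## 1 Introduction

Flood defences are sized by *return levels*, which are high quantiles of the annual maximum flow. These are commonly estimated by fitting a *Generalized Extreme-Value* (GEV) distribution, using *Maximum Likelihood* (ML; Bücher and Segers, 2017) or probability weighted moments (Hosking et al., 1985). The fit is more precise than an empirical quantile because every year contributes to it. The design flood then also depends on years in which no large flood occurred, a feature criticized by Klemeš (1986). Current guidelines respond by censoring *Potentially Influential Low Floods* (PILFs; England et al., 2018).

Robust estimation offers another response. Dupuis and Field (1998) bound the influence function, and Lin et al. (2024) combine empirical quantiles. Huet and Prosdocimi (2025) adapt the *Minimum Density Power Divergence* (MDPD) estimator of Basu et al. (1998) to the GEV family, and use it to reduce the effect of PILFs on 100-year floods. Their analysis concerns the size of the influence function. Its slope matters too. Wherever the influence function of the return level decreases, revising a recorded flood upwards lowers the design flood. We call this *adverse influence*.

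This paper asks whether adverse influence can be avoided, and what it costs to limit it. The answer is an exact efficiency bound over all estimators, including censored and Bayesian procedures. Without adverse influence, the bound is the variance of the empirical quantile, so knowing that the data are GEV brings no gain.

Monotonicity is one of the axioms for location functionals of Bickel and Lehmann (1975), and Bassett (1991) uses it, together with equivariance and maximal breakdown, to characterize the median. The closest efficiency results are of two kinds. Hampel (1974) minimizes the variance under a bound on the influence function, and introduces the local-shift sensitivity, its largest absolute slope. García Trillos et al. (2025) and Jaffe et al. (2026) derive Cramér–Rao bounds for the expected squared gradient of an unbiased estimator, the latter jointly with its variance. None of these sensitivities depends on the sign of the response. To our knowledge, the bound below is new even in the monotone case.

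Section 2 sets up the notation, and Section 3 states the results. Section 4 evaluates them for the 100-year flood, and Section 5 concludes. The proofs are in the Appendix.

## 2 Background

### 2.1 Generalized extreme value distribution

Let $G(y)=\exp(-e^{-y})$ and $Y\sim G$. For $\theta=(\mu,\sigma,\xi)$, the GEV distribution is the law of $Q_\theta(Y)$, where
$$
Q_\theta(y)=\mu+\sigma e_\xi(y),\qquad e_\xi(y)=\int_0^y e^{\xi s}\,ds .
$$
We write $f(x;\theta)$ for its density and $S(x;\theta)$ for its score. We work on $\Theta=\mathbb R\times\,]0,\infty[\,\times\,]-1/2,\infty[$, where the family is differentiable in quadratic mean with score $S$ (Bücher and Segers, 2017, Proposition 3.2). The observations $X_1,\dots,X_n$ are i.i.d. GEV. For $T>1$, the $T$-year return level is
$$
q_T(\theta)=Q_\theta(y_T),\qquad G(y_T)=1-1/T .
$$

Put $d_\xi(y)=e^{-\xi y}G'(y)$. The empirical quantiles $X_{(\lceil nG(y)\rceil)}$ estimate $Q_\theta(y)$ and are jointly asymptotically normal, with covariance $\sigma^2C_\xi/n$, where
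$$
C_\xi(y,z)=\frac{G(y\wedge z)-G(y)G(z)}{d_\xi(y)\,d_\xi(z)} .
$$
The partial derivatives of $Q_\theta$ with respect to $\theta$ span the space
$$
\mathcal L_\xi=\operatorname{span}\{1,\ e_\xi,\ \partial_\xi e_\xi\}.
$$

### 2.2 Minimum density power divergence estimators

The MDPD estimator with tuning parameter $\alpha\ge0$ has influence function
$$
IF_\alpha=J_\alpha^{-1}(Sf^\alpha-U_\alpha),\qquad J_\alpha=\int SS^\top f^{1+\alpha},\quad U_\alpha=\int Sf^{1+\alpha},
$$
and $\alpha=0$ gives ML (Huet and Prosdocimi, 2025, Proposition 3.1). We use only this formula. The boundedness asserted there requires $\xi\ge-\alpha/(1+\alpha)$, because the location component of $Sf^\alpha$ at $Q_\theta(y)$ is of order $e^{-(\xi+\alpha(1+\xi))y}$ as $y\to\infty$.

The fitted return level has influence function $\psi_\alpha=\nabla q_T(\theta)^\top IF_\alpha$. To first order, raising each $X_i$ by $\delta g(X_i)$ changes the estimate by $\delta\,\mathbb E_\theta[\psi_\alpha'(X)g(X)]$. Over $0\le g\le1$, the largest decrease is $\kappa_\alpha\delta$, where
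$$
\kappa_\alpha=\mathbb E_\theta\big[\max\{-\psi_\alpha'(X),0\}\big].
$$

## 3 Adverse influence for GEV distributions

For $\kappa\ge0$, let $\mathcal E_n(\kappa)$ be the set of measurable maps $\hat q:\mathbb R^n\to\mathbb R$ such that
$$
\hat q(x')\ge\hat q(x)-\kappa\delta\qquad\text{whenever } x_i\le x_i'\le x_i+\delta\text{ for all }i. \tag{1}
$$
No smoothness, symmetry, unbiasedness or equivariance is assumed. The class $\mathcal E_n(0)$ consists of the monotone estimators.

For a translation equivariant estimator, (1) is equivalent to being $(1+2\kappa)$-Lipschitz in the maximum norm. (For $\kappa=0$, this is an observation of Crandall and Tartar, 1980.) Thus $\kappa$ also measures how much the estimator can amplify bounded gauging errors.

For a finitely supported signed measure $w$ on $\mathbb R$, let $w^-(\mathbb R)$ be its negative mass and let $v_\xi(w)=\iint C_\xi\,dw\,dw$. Define
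$$
V_\xi(\kappa,T)=\inf\Big\{v_\xi(w):\ w^-(\mathbb R)\le\kappa,\ \ \int\ell\,dw=\ell(y_T)\ \text{ for all }\ell\in\mathcal L_\xi\Big\}. \tag{2}
$$
A measure satisfying these constraints is called *feasible*.

**Theorem 3.1 (Efficiency bound).** *Let $\kappa\ge0$ and $T>1$.*

1. *For every $\theta_0=(\mu_0,\sigma_0,\xi_0)\in\Theta$ and every sequence $\hat q_n\in\mathcal E_n(\kappa)$,*
$$
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le M/\sqrt n}\mathbb E_\theta\Big[M\wedge n\big(\hat q_n-q_T(\theta)\big)^2\Big]\ \ge\ \sigma_0^2\,V_{\xi_0}(\kappa,T).
$$
2. *There is a sequence of location-scale equivariant estimators $\hat q_n\in\mathcal E_n(\kappa)$ such that, for every $\theta_0\in\Theta$ and under every sequence $\theta_n\to\theta_0$,*
$$
\sqrt n\big(\hat q_n-q_T(\theta_n)\big)\xrightarrow{d}\mathcal N\big(0,\sigma_0^2V_{\xi_0}(\kappa,T)\big).
$$
*This sequence attains the bound at every $\theta_0$.*
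3. *For monotone estimators the bound is the asymptotic variance of the empirical quantile:*
$$
V_\xi(0,T)=C_\xi(y_T,y_T)=\frac{e^{2(1+\xi)y_T}}{T-1}.
$$

The proof is given in Appendix B. The third statement comes from the function
$$
\ell_*(y)=\int_{y_T}^y(s-y_T)e^{\xi s}\,ds\ \in\ \mathcal L_\xi , \tag{3}
$$
which is positive except at $y_T$. There is therefore a direction in the GEV family that raises every quantile except the one being estimated. An estimator must ignore this direction, and a monotone estimator can do so only by ignoring the other quantiles.

**Remark 3.1 (Role of the shape parameter).** The conclusion fails in the two-parameter Gumbel model. There, the sample mean is a monotone estimator of the return level with $T\approx2.33$. Its asymptotic variance is about $1.64\sigma^2$, against $2.39\sigma^2$ for the empirical quantile.

**Remark 3.2 (Robustness).** On a compact interval of shapes, the estimators built in Appendix B come arbitrarily close to the bound while using a fixed finite set of empirical quantiles. They have bounded influence functions and discard the magnitudes of a fixed fraction of the lowest and highest observations.

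The next result describes the bound for long return periods. For comparison, the empirical quantile has $V_\xi(0,T)\sim T^{1+2\xi}$. The ML and MDPD variances are of order $|\nabla q_T|^2$, which is $T^{2\xi}\log^2T$, $\log^4T$ or $1$ according as $\xi$ is positive, zero or negative. Put
$$
r=\frac{1+\sqrt{1+\kappa}}2,\qquad\text{so that}\qquad 4r(r-1)=\kappa .
$$

**Theorem 3.2 (Long return periods).** *Fix $\kappa>0$ and let $T\to\infty$.*

1. *If $\xi>0$, then*
$$
\frac{(2+2\kappa)^{-1/\xi}}{4(1+\xi)^2}+o(1)\ \le\ \frac{V_\xi(\kappa,T)}{V_\xi(0,T)}\ \le\ 1 .
$$
2. *If $\xi=0$, then*
$$
V_0(\kappa,T)\sim\frac{2(1+\kappa)r^2}{e}\;T^{1/r}\Big(\frac{\log T}{r}\Big)^{1/r-1}.
$$
3. *If $-1/2<\xi<0$, then $V_\xi(\kappa,T)$ stays bounded away from $0$ and $\infty$.*

For heavy tails, a fixed allowance of adverse influence gains at most a constant factor over the empirical quantile. For bounded tails, any positive allowance restores the parametric order. In the Gumbel case, the exponent varies continuously with the allowance. The same number $r$ determines how far beyond the record one can extrapolate.

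**Proposition 3.1 (Extrapolation horizon).** *Let $\kappa\ge0$, $T_n=n^c$ with $c>0$, and*
$$
\Theta_n=\{\theta:\ |\mu|\le1,\ 1/2\le\sigma\le2,\ |\xi|\le(\log n)^{-2}\}.
$$
*If $c<r$, there are $\hat q_n\in\mathcal E_n(\kappa)$ such that $\hat q_n-q_{T_n}(\theta)\to0$ in probability, uniformly over $\Theta_n$. If $c>r$, there are none.*

Finally, no choice of $\alpha$ removes the adverse influence of the MDPD estimator.

**Proposition 3.2 (MDPD estimators).** *Let $\theta\in\Theta$ and $\alpha\ge0$.*

1. *For every $T>1$, we have $0<\kappa_\alpha<\infty$ and $\mathbb E_\theta[\psi_\alpha(X)^2]\ge\sigma^2V_\xi(\kappa_\alpha,T)$.*
2. *As $T\to\infty$, $\kappa_\alpha$ is of exact order $T^\xi\log T$ if $\xi>0$, and $\log^2T$ if $\xi=0$.*
3. *If $\xi\ge0$, $\alpha>0$ and $T$ is large enough, then $\psi_\alpha'(x)<0$ for all sufficiently large $x$.*

## 4 Application: the 100-year flood

Take $\theta=(0,1,0)$ and $T=100$, so that $y_T\approx4.60$. The values in this section are rounded numerical evaluations and are not used in the proofs. Inverting the Fisher information gives the ML influence function
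$$
\psi_0(y)=(1-e^{-y})\ell(y)-\ell'(y),\qquad \ell(y)\approx0.063+1.788\,y+2.055\,y^2 .
$$
Its variance is about $52$, whereas the bound for monotone estimators is about $100$.

The function $\psi_0$ decreases on approximately $[-0.96,\,0.81]$, that is, between the 7th and the 64th percentiles. More than half of a long record therefore acts adversely, and $\kappa_0\approx1.8$. To first order, raising each of those floods by $1\ \mathrm{m^3/s}$ lowers the estimated 100-year flood by $1.8\ \mathrm{m^3/s}$. The years responsible are ordinary ones, which a screening for low outliers is not designed to flag.

## 5 Conclusion

Any asymptotic gain of a GEV fit over the empirical quantile requires that some floods push the design flood in the wrong direction. Formula (2) gives the exact trade-off. Downweighting outliers does not avoid it, and by Proposition 3.2 can make the very largest floods act adversely.

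The results concern exact GEV samples with $\xi>-1/2$. The efficient estimator is constructed to establish sharpness, and its finite-sample performance has not been studied. A practical version, and the exact constants in the first and third parts of Theorem 3.2, remain to be found.

## Appendix A. Additional background

### A.1 Scores of quantile perturbations

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(G)$. For a locally absolutely continuous function $h$, set
$$
s_h=-\frac{(hd_\xi)'}{G'}=e^{-\xi y}\big\{(1+\xi-e^{-y})h-h'\big\}. \tag{4}
$$
Let $\mathcal H_\xi$ be the space of such $h$ with $hd_\xi\to0$ at $\pm\infty$ and $\|h\|_\xi:=\|s_h\|_2<\infty$. The map $h\mapsto(hd_\xi)\circ G^{-1}$ is an isometry onto $H_0^1(0,1)$, normed by the $L^2$ norm of the derivative.

Since $\xi>-1/2$, we have $\mathcal L_\xi\subset\mathcal H_\xi$. For each of the three basis functions of $\mathcal L_\xi$, (4) is dominated by an element of $L^2(G)$, locally uniformly in $\xi$.

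Let $F$ be the GEV distribution function. Differentiating $F(Q_\theta(y);\theta)=G(y)$ gives $\nabla_\theta F=-f\,\nabla_\theta Q_\theta$. Differentiating this in $x$ shows that, at $\theta=(0,1,\xi)$,
$$
\lambda^\top S(Q_\theta(y);\theta)=s_\ell(y)\qquad\text{for }\ell=\lambda^\top\nabla_\theta Q_\theta . \tag{5}
$$

Put $k_z(y)=(G(z)-\mathbb 1\{y\le z\})/d_\xi(z)$ and $k_w=\int k_z\,dw(z)$. Direct integration gives, for $h\in\mathcal H_\xi$,
$$
\langle k_w,s_h\rangle=\int h\,dw,\qquad \|k_w\|_2^2=v_\xi(w). \tag{6}
$$
Conversely, every centred $s\in L^2(G)$ equals $s_h$ for the function $h(z)=\langle k_z,s\rangle$, which belongs to $\mathcal H_\xi$.

An element of $\mathcal L_\xi$ has derivative $(a+by)e^{\xi y}$, so a nonzero element has at most two zeros. Hence every linear form on $\mathcal L_\xi$ is represented by a unique measure on $\{-1,0,1\}$. This measure depends smoothly on $\xi$ and on the values of the form on the basis. We call it a *three-point correction*.

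**Lemma A.1.** *Every nonnegative $g\in\mathcal H_\xi$ is a limit in $\mathcal H_\xi$ of functions $g_j\in C_c^\infty$ with $0\le g_j\le\|g\|_\infty$.*

*Proof.* Let $\phi=(gd_\xi)\circ G^{-1}$. The function $(\phi-\eta)^+$ has compact support in $]0,1[$ and tends to $\phi$ in $H_0^1$ as $\eta\downarrow0$. It corresponds to $(g-\eta/d_\xi)^+$, which lies between $0$ and $g$. Mollify this function. On a fixed compact support, $\|\cdot\|_\xi$ is dominated by a multiple of the usual $H^1$ norm, so the mollifications converge in $\mathcal H_\xi$. ∎

### A.2 A dual formula

**Lemma A.2.** *With the convention $0\cdot\infty=0$,*
$$
\sqrt{V_\xi(\kappa,T)}=\sup\Big\{\frac{\ell(y_T)-\kappa\|g\|_\infty}{\|\ell+g\|_\xi}:\ \ell\in\mathcal L_\xi,\ 0\le g\in\mathcal H_\xi,\ \ell+g\ne0\Big\}. \tag{7}
$$
*The supremum is unchanged if $g$ is restricted to $C_c^\infty$. Moreover, $V_\xi(0,T)=C_\xi(y_T,y_T)$.*

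*Proof.* Write $V=V_\xi(\kappa,T)$. For a feasible $w$, (6) gives
$$
\ell(y_T)-\kappa\|g\|_\infty\le\int(\ell+g)\,dw\le\sqrt{v_\xi(w)}\;\|\ell+g\|_\xi . \tag{8}
$$
So the supremum is at most $\sqrt V$. Taking $\ell=1$ and $g=0$ also gives $V\ge\|1\|_\xi^{-2}>0$. The statement about $C_c^\infty$ follows from Lemma A.1. It remains to bound the supremum from below.

*Case $\kappa=0$.* A feasible $w$ is a probability measure with $\int\ell_*\,dw=0$, where $\ell_*$ is given by (3). Hence $w=\delta_{y_T}$ and $V=C_\xi(y_T,y_T)$.

The function $h=C_\xi(y_T,\cdot)$ is continuous and nonnegative, with $s_h=k_{y_T}$ and $h(y_T)=\|h\|_\xi^2=V$. The function $\ell_*$ is bounded away from zero outside each neighbourhood of $y_T$. So, given $\eta>0$, we have $\ell:=V-\eta-M\ell_*\le h$ for large $M$. With $g=h-\ell$, the ratio in (7) equals $(V-\eta)/\sqrt V$.

*Case $\kappa>0$.* Let $\mathcal M$ be the convex set of finitely supported $w$ with $w^-(\mathbb R)\le\kappa$, and let $\mathbf e=(1,e_\xi,\partial_\xi e_\xi)$. The function
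$$
b\mapsto\inf\Big\{\|k_w\|_2:\ w\in\mathcal M,\ \int\mathbf e\,dw=b\Big\}
$$
is convex on $\mathbb R^3$. It is finite near $\mathbf e(y_T)$, as one sees by adding a small three-point correction to $\delta_{y_T}$. It therefore has a subgradient $\lambda$ there. With $\ell=\lambda^\top\mathbf e$,
$$
\|k_w\|_2-\int\ell\,dw\ge\sqrt V-\ell(y_T)\qquad\text{for all }w\in\mathcal M .
$$

Write $\|k_w\|_2$ as the maximum of $\langle k_w,s\rangle$ over centred $s$ with $\|s\|_2\le1$, a weakly compact convex set. The function $\langle k_w,s\rangle-\int\ell\,dw$ is affine in each variable and weakly continuous in $s$. By the minimax theorem of Fan (1953), the infimum over $w$ and the maximum over $s$ can be exchanged. By (6), there is thus $h\in\mathcal H_\xi$ with $\|h\|_\xi\le1$ such that $g=h-\ell$ satisfies
$$
\int g\,dw\ge\sqrt V-\ell(y_T)\qquad\text{for all }w\in\mathcal M .
$$
Taking $w=M\delta_z$ with $M\to\infty$ gives $g\ge0$. Taking $w=-\kappa\delta_z$ gives $\ell(y_T)-\kappa\|g\|_\infty\ge\sqrt V$. Then $h\ne0$ by (8), and the ratio in (7) is at least $\sqrt V$. ∎

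## Appendix B. Proof of Theorem 3.1

The third statement is contained in Lemma A.2.

### B.1 Lower bound

We use the van Trees argument (Gill and Levit, 1995), adding to the parametric score the score of an upward displacement of the data. Increasing affine changes of units preserve $\mathcal E_n(\kappa)$, so we may take $\theta_0=(0,1,\xi)$.

Fix $\ell=\lambda^\top\nabla_\theta Q_{\theta_0}$ and $0\le g\in C_c^\infty$ with $\ell(y_T)>\kappa\|g\|_\infty$. Put $\tau=c/\sqrt n$ with $c>0$. For $|t|\le\tau$, let
$$
\theta_t=\theta_0+t\lambda,\qquad f_t=f(\cdot;\theta_t),\qquad q(t)=q_T(\theta_t).
$$
Let $U$ be the projection of $\hat q_n$ onto the interval $q([-\tau,\tau])$. It is bounded. It belongs to $\mathcal E_n(\kappa)$, because the projection is nondecreasing and 1-Lipschitz. For some $M\ge c|\lambda|$ independent of $n$,
$$
n(U-q(t))^2\le M\wedge n(\hat q_n-q(t))^2 . \tag{9}
$$

Let $\tilde g=g\circ Q_{\theta_0}^{-1}$, extended by zero. For large $n$, its support lies in the interior of the support of every $f_t$. Under $\theta_t$ and for small $\epsilon$, the density of $X+\epsilon\tilde g(X)$ equals $f_t$ outside that compact set. Its derivative at $\epsilon=0$ is $-(\tilde gf_t)'$, uniformly in $x$. By (1), for $\epsilon>0$,
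$$
U\big((X_i+\epsilon\tilde g(X_i))_i\big)\ge U\big((X_i)_i\big)-\kappa\epsilon\|g\|_\infty .
$$
Take expectations, divide by $\epsilon$ and let $\epsilon\downarrow0$. With $R_t=-(\tilde gf_t)'/f_t$, we obtain
$$
\mathbb E_t\Big[U\sum_iR_t(X_i)\Big]\ge-\kappa\|g\|_\infty . \tag{10}
$$

By differentiability in quadratic mean, $m(t)=\mathbb E_tU$ has the bounded derivative $\mathbb E_t[U\sum_i\lambda^\top S(X_i;\theta_t)]$. Give $t$ the density $p(t)=\tau^{-1}\cos^2(\pi t/2\tau)$ on $[-\tau,\tau]$, and put
$$
W=\frac{p'(t)}{p(t)}+\sum_i\big\{\lambda^\top S(X_i;\theta_t)+R_t(X_i)\big\}.
$$
Given $t$, the summands are i.i.d. and centred. By (4), (5) and dominated convergence, their variance $\mathcal I(t)$ tends to $\|\ell+g\|_\xi^2$ as $t\to0$. Using (10) and integration by parts,
$$
\mathbb E[(U-q(t))W]\ge\int(m-q)p'+\int m'p-\kappa\|g\|_\infty=\int q'p-\kappa\|g\|_\infty .
$$
Also $\mathbb EW^2=n\int\mathcal Ip+\pi^2/\tau^2$ and $q'(0)=\ell(y_T)$. The Cauchy–Schwarz inequality yields
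$$
\liminf_n\ n\,\mathbb E(U-q(t))^2\ge\frac{(\ell(y_T)-\kappa\|g\|_\infty)^2}{\|\ell+g\|_\xi^2+\pi^2/c^2}.
$$
Combine this with (9), let $c\to\infty$, and apply Lemma A.2. ∎

### B.2 Attainment

For $\kappa=0$, take the empirical quantile. Let $\kappa>0$, and fix $\epsilon>0$ and a compact interval $I\subset\,]-1/2,\infty[$ of length $|I|>0$. The optimal weights depend on $\xi$, and estimating $\xi$ creates further adverse influence. The construction must control this for every sample.

**Step 1: smooth weights.** We claim that there are a finite set $Z\supset\{-1,0,1\}$, a number $\kappa'<\kappa$ and a smooth family $(w_\xi)_{\xi\in I}$ of measures on $Z$ such that $w_\xi$ is feasible at $\xi$ and
$$
w_\xi^-(\mathbb R)\le\kappa',\qquad v_\xi(w_\xi)\le V_\xi(\kappa,T)+\epsilon .
$$

At $\xi_1\in I$, choose a feasible $w$ with $v_{\xi_1}(w)<V_{\xi_1}(\kappa,T)+\epsilon$. Mixing it slightly with $\delta_{y_T}$ makes its negative mass smaller than $\kappa$. For $\xi$ near $\xi_1$, restore the linear constraints by a three-point correction, which vanishes at $\xi_1$.

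Formula (7) with $g\in C_c^\infty$ expresses $\sqrt{V_\xi(\kappa,T)}$ as a supremum of continuous functions of $\xi$, so it is lower semicontinuous. Both strict inequalities therefore persist near $\xi_1$. All the requirements are convex in $w$, so a finite smooth partition of unity proves the claim.

**Step 2: an inequality near the model.** If $x\in\mathbb R^Z$ and $x(-1)<x(0)<x(1)$, exactly one function $Q_{\theta(x)}$ agrees with $x$ on $\{-1,0,1\}$. Its parameters are
$$
\xi(x)=\log\frac{x(1)-x(0)}{x(0)-x(-1)},\qquad\mu(x)=x(0),\qquad\sigma(x)=\frac{x(1)-x(0)}{e_{\xi(x)}(1)} .
$$
For $0<\eta\le1$, let $A$ be the set of such $x$ with $\xi(x)\in I$ and $\max_Z|x-Q_{\theta(x)}|\le\eta\,\sigma(x)$. Write $\operatorname{osc}z=\max z-\min z$, and define
$$
\Psi(x)=\int x\,dw_{\xi(x)},\qquad N(z)=\max z+\kappa\operatorname{osc}z .
$$
We show that, for small $\eta$ and after adding finitely many points of zero weight to $Z$,
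$$
\Psi(x')-\Psi(x)\le N(x'-x)\qquad\text{for all }x,x'\in A. \tag{11}
$$

By equivariance, assume $\theta(x)=(0,1,\xi)$. Put $\xi'=\xi(x')$, $\sigma'=\sigma(x')$, $\Delta=|\xi'-\xi|$ and $\omega=\operatorname{osc}(x'-x)$. Then
$$
\Psi(x')-\Psi(x)=\int(x'-x)\,dw_{\xi'}+\rho,\qquad\rho=\int x\,d(w_{\xi'}-w_\xi).
$$
The first term is at most $\max(x'-x)+\kappa'\omega$. It suffices to prove $|\rho|\le(\kappa-\kappa')\omega$.

By feasibility and Taylor's formula,
$$
\int e_\xi\,d(w_{\xi'}-w_\xi)=\int\big\{e_\xi-e_{\xi'}-(\xi-\xi')\,\partial_\xi e_{\xi'}\big\}\,d(w_{\xi'}-\delta_{y_T})=O(\Delta^2). \tag{12}
$$
The two increments of $x$ on $\{-1,0,1\}$ are bounded away from zero, those of $x'$ differ from them by at most $\omega$, and $\Delta\le|I|$. Hence
$$
|\rho|\le B\Delta(\Delta+\eta),\qquad\Delta\le B\omega,
$$
with $B$ independent of $\eta$ and of any added points. Set
$$
\delta=\frac{\kappa-\kappa'}{2B^2},\qquad\eta=\delta\wedge1,\qquad\Omega=\frac{B|I|(|I|+1)}{\kappa-\kappa'} .
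$$
The required bound on $\rho$ holds if $\Delta\le\delta$, and also if $\omega\ge\Omega$.

We enlarge $Z$ to exclude the remaining case, $\Delta>\delta$ and $\omega<\Omega$. In that case $x'(1)-x'(0)\le e_\xi(1)+\Omega$, so $\sigma'\le\Sigma$ for a constant $\Sigma$ depending only on $I$ and $\Omega$. Consider the compact set of triples with $\xi,\xi'\in I$, $|\xi-\xi'|\ge\delta$ and $0\le\sigma'\le\Sigma$. For each triple, $\sigma'e_{\xi'}-e_\xi$ is unbounded on $\mathbb R$. This is clear if $\sigma'=0$. Otherwise the function diverges at $+\infty$ if $\max(\xi,\xi')>0$, and at $-\infty$ if $\min(\xi,\xi')<0$.

By compactness, there is one finite set on which all these functions have oscillation greater than $\Omega+2(1+\Sigma)$. Add it to $Z$. The remaining case would then give
$$
\omega\ge\operatorname{osc}_Z(\sigma'e_{\xi'}-e_\xi)-2\eta(1+\sigma')>\Omega,
$$
a contradiction. This proves (11).

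**Step 3: extension to all samples.** The function $N(z)=(1+\kappa)\max z+\kappa\max(-z)$ is subadditive and positively homogeneous. Following McShane (1934), define on $\mathbb R^Z$
$$
\widetilde\Psi(x)=\inf_{a\in A}\{\Psi(a)+N(x-a)\}.
$$
By (11), $\widetilde\Psi(x)\ge\Psi(a_0)-N(a_0-x)$ for every $a_0\in A$. So $\widetilde\Psi$ is finite and equals $\Psi$ on $A$. It is location-scale equivariant and satisfies $\widetilde\Psi(x)-\widetilde\Psi(x')\le N(x-x')$, which implies (1). The inequalities $x_i\le x_i'\le x_i+\delta$ pass to order statistics. Therefore
$$
\hat q_n=\widetilde\Psi\big((X_{(\lceil nG(z)\rceil)})_{z\in Z}\big)\in\mathcal E_n(\kappa).
$$

If $\xi$ is interior to $I$, then $Q_\theta|_Z$ is interior to $A$, and $\Psi$ is smooth near it. Its value there is $q_T(\theta)$ and, by (12), its gradient is $w_\xi$. Let $\theta_n\to\theta$ and write $X_i=Q_{\theta_n}(Y_i)$. The central limit theorem for the empirical quantiles of the $Y_i$ and the delta method give
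$$
\sqrt n\big(\hat q_n-q_T(\theta_n)\big)\xrightarrow d\mathcal N\big(0,\sigma^2v_\xi(w_\xi)\big). \tag{13}
$$

**Step 4: diagonalization.** For $j\ge2$, let $I_j=[-1/2+1/j,\,j]$, and apply the construction with $I=I_{j+1}$ and $\epsilon=1/j$. On $I_j$, the resulting function $v_\xi(w_\xi)$ is continuous and within $1/j$ of $V_\xi(\kappa,T)$. So $V_\xi(\kappa,T)$ is continuous in $\xi$.

The law of $\sqrt n(\hat q_n-q_T(\theta))/\sigma$ depends only on $\xi$. Since (13) holds along every convergent sequence, its bounded Lipschitz distance from the normal limit is at most $1/j$, uniformly on $I_j$, for all $n\ge n_j$. Take $(n_j)$ strictly increasing, and use the $j$-th estimator when $n_j\le n<n_{j+1}$. ∎

## Appendix C. Proof of Theorem 3.2

Write $L=y_T=\log T+o(1)$.

**Case $\xi>0$.** Define $b$ by $e^{\xi(L-b)}=2+2\kappa$. Take $\ell(y)=e^{\xi(y-b)}-1$ and $g=\max(-\ell,0)\le1$. Then $\ell(L)-\kappa\|g\|_\infty=1+\kappa$. For large $T$ we have $b\ge0$, and (4) gives
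$$
|s_{\ell+g}(y)|\le(1+\xi)e^{-\xi b}\,\mathbb 1\{y>b\}.
$$
Since $1-G(b)\le e^{-b}$, Lemma A.2 yields
$$
V_\xi(\kappa,T)\ge\frac{(1+\kappa)^2}{(1+\xi)^2}\,e^{(1+2\xi)b}=\frac{(2+2\kappa)^{-1/\xi}}{4(1+\xi)^2}\,e^{(1+2\xi)L}.
$$
The upper bound holds because $\delta_L$ is feasible.

**Case $\xi<0$.** Every element of $\mathcal L_\xi$ has a finite limit at $+\infty$. For a large fixed $z$ and all $L\ge z$, the three-point correction representing $\ell\mapsto\ell(L)-\ell(z)$ therefore has total variation at most $\kappa$. Adding it to $\delta_z$ gives feasible measures whose variance is bounded in $T$. The lower bound is $V_\xi(\kappa,T)\ge\|1\|_\xi^{-2}$.

**Case $\xi=0$.** Here $\mathcal L_0$ consists of the polynomials of degree at most two. For a fixed $\epsilon\ne0$, put
$$
a=\log(L/r)+\epsilon,\qquad D=\frac{L+a}r,\qquad b=D-a,\qquad\beta=r(2r-1).
$$
Then $\beta^2=(1+\kappa)r^2$, $b\sim L/r$ and
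$$
e^b\sim e^{-(1-1/r)\epsilon}\,T^{1/r}\Big(\frac{\log T}r\Big)^{1/r-1}.
$$
It suffices to prove that $\limsup e^{-b}V_0\le2\beta^2/e$ for each $\epsilon<0$, and that $\liminf e^{-b}V_0\ge2\beta^2/e$ for each $\epsilon>0$.

*Upper bound, $\epsilon<0$.* Let $\nu$ be a centred, finitely supported probability measure with variance $\varsigma^2$, and let $\nu_b$ be its translate by $b$. Set $w=w_1\delta_{-a}+w_2\delta_{(b-a)/2}+w_3\nu_b$, where
$$
w_3=\frac{\beta}{1+2\varsigma^2/D^2},\qquad w_2=2(r-w_3),\qquad w_1=1-w_2-w_3 .
$$
The moments of orders $0,1,2$ of $(y+a)/D$ under $w$ are $1,r,r^2$, so the linear constraints hold. Moreover, $w_2\ge-\kappa$ and $w_1\to(r-1)(2r-1)>0$. Thus $w$ is feasible for large $T$.

The first two nodes are negligible, because
$$
C_0(-a,-a)\le\exp(e^\epsilon L/r)=o(e^b),\qquad C_0\big(\tfrac{b-a}2,\tfrac{b-a}2\big)=O(e^{b/2}).
$$
Also $C_0(b+s,b+t)\sim e^{b+s\wedge t}$. The triangle inequality for $\|k_w\|_2$ gives
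$$
e^{-b}v_0(w)\to\beta^2\iint e^{s\wedge t}\,d\nu(s)\,d\nu(t).
$$
If $E,E'$ are independent standard exponential variables, then $\mathbb E\,e^{(E-1)\wedge(E'-1)}=2/e$. Take for $\nu$ the centred laws of simple variables increasing to $E$. The double integral then tends to $2/e$.

*Lower bound, $\epsilon>0$.* Put $u=b-1$ and
$$
\ell(y)=\frac{(y+a)(y-u+1)}{D-2},\qquad
h(y)=\begin{cases}\ell(u)\,e^{y-u}\min(1,y^+),&-a\le y\le u,\\ \ell(y),&\text{otherwise.}\end{cases}
$$
For large $T$, the function $g=h-\ell$ belongs to $\mathcal H_0$ and is nonnegative. Indeed, $\ell\le0$ on $[-a,u-1]$, while on $[u-1,u]$ we have $\ell(y)\le\ell(u)(1+y-u)\le h(y)$.

The minimum of $\ell$ is $-(D-2)/4$. On $[-a,u-\sqrt D]$ we have $h=o(1)$, and on $[u-\sqrt D,u]$ we have $g=O(\sqrt D)$. Hence $\|g\|_\infty=(D-2)/4+o(1)$, and
$$
\ell(L)-\kappa\|g\|_\infty=\frac{rD\{(r-1)D+2\}}{D-2}-r(r-1)(D-2)+o(1)\longrightarrow2\beta .
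$$

It remains to integrate the square of $s_h=(1-e^{-y})h-h'$ against $G$.

- On $]-\infty,-a]$, we have $s_h=O(e^{-2y})$. Substituting $v=e^{-y}$, the contribution is $O\big(\int_{e^a}^\infty v^4e^{-v}dv\big)$. This is $o(e^{-u})$, because $e^a=e^\epsilon L/r$.
- On $[-a,u]$, we have $s_h=O(e^{-u})$, so the contribution is $O(e^{-2u})$.
- For $t>0$, we have $s_h(u+t)\to t$ and $|s_h(u+t)|=O((1+t)^2)$. By dominated convergence, $[u,\infty[$ contributes $(2+o(1))e^{-u}$.

Thus $\|h\|_0^2\sim2e^{-u}$. Lemma A.2 gives $V_0(\kappa,T)\ge(2\beta^2+o(1))\,e^{b-1}$, as required. ∎

## Appendix D. Proofs of the propositions

**Proof of Proposition 3.1.** Write $X_i=Q_\theta(Y_i)$. Suppose that $c<r$, and put $b=y_{T_n}/r$. The weights
$$
(r-1)(2r-1),\qquad-\kappa,\qquad r(2r-1)
$$
at the nodes $z=0,\,b/2,\,b$ reproduce every quadratic at $y_{T_n}$. Applying them to $X_{(\lceil nG(z)\rceil)}$ gives an estimator in $\mathcal E_n(\kappa)$.

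Since $n(1-G(b))\to\infty$, we have $Y_{(\lceil nG(z)\rceil)}-z\to0$ in probability at each node. Uniformly over $\Theta_n$ and $|y|=O(\log n)$, the function $Q_\theta$ has a bounded derivative and is within $O(1/\log n)$ of a quadratic. Uniform consistency follows.

Conversely, suppose that $\hat q_n\in\mathcal E_n(\kappa)$ is uniformly consistent. For $0<\epsilon<1$, compare $(0,1,0)$ with
$$
\theta'=\Big(-\epsilon,\ 1-\frac1{2\log n},\ \frac1{\log^2n}\Big).
$$
Uniformly for bounded $s$,
$$
Q_{\theta'}(s\log n)-s\log n=-\epsilon+\tfrac12s(s-1)+o(1).
$$
With probability tending to one, all the $Y_i/\log n$ lie within $o(1)$ of $[0,1]$. Then $0\le Y_i-Q_{\theta'}(Y_i)\le1/8+2\epsilon$ for all $i$. By (1) and consistency at both parameters,
$$
\tfrac12c(c-1)-\epsilon\le\kappa\big(\tfrac18+2\epsilon\big).
$$
Letting $\epsilon\downarrow0$ gives $4c(c-1)\le\kappa$, so $c\le r$. ∎

**Proof of Proposition 3.2.** By equivariance, take $\theta=(0,1,\xi)$. Let $\psi=\psi_\alpha\circ Q_\theta$ and $\lambda=J_\alpha^{-1}\nabla q_T$. By (5),
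$$
\psi=s_{\ell_0}\,d_\xi^\alpha+\text{constant},\qquad\ell_0=\lambda^\top\nabla_\theta Q_\theta .
$$
Since $\xi>-1/2$, (4) shows that $\psi\in L^2(G)$ and that $\kappa_\alpha=\int\max(-\psi',0)\,d_\xi\,dy$ is finite. From $\mathbb E_\theta[IF_\alpha S^\top]=\mathrm{Id}$ and integration by parts,
$$
\langle\psi,s_\ell\rangle=\ell(y_T)\quad(\ell\in\mathcal L_\xi),\qquad\langle\psi,s_g\rangle=\int\psi'g\,d_\xi\,dy\quad(g\in C_c^\infty). \tag{14}
$$
For $g\ge0$, this gives $\|\psi\|_2\|\ell+g\|_\xi\ge\ell(y_T)-\kappa_\alpha\|g\|_\infty$. The variance bound follows from Lemma A.2.

We next show that a nondecreasing $C^1$ function $\varphi\in L^2(G)$ is constant if it is orthogonal to $s_\ell$ for some nonzero $\ell\ge0$ in $\mathcal L_\xi$. Integration by parts and Lemma A.1 give $\langle\varphi,s_g\rangle\ge0$ for all $0\le g\in\mathcal H_\xi$. Apply this to $\ell-g$, where $g\in C_c^\infty$ and $0\le g\le\ell$. It gives $\int\varphi'g\,d_\xi\,dy\le0$. So $\varphi'=0$ outside the finitely many zeros of $\ell$, and $\varphi$ is constant.

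By (14), $\psi$ is orthogonal to $s_{\ell_*}$. It is not constant, since $\langle\psi,s_1\rangle=1$. Hence it is not nondecreasing, and $\kappa_\alpha>0$. This proves the first statement.

Now let $\xi\ge0$. As $T\to\infty$, we have $\nabla q_T/\partial_\xi e_\xi(y_T)\to(0,0,1)^\top$. Therefore
$$
\frac{\kappa_\alpha}{\partial_\xi e_\xi(y_T)}\to\int\max(-\varphi',0)\,d_\xi\,dy,
$$
where $\varphi$ is the shape component of $IF_\alpha\circ Q_\theta$. This function is nonconstant and orthogonal to $s_1$, so the limit is positive. Since $\partial_\xi e_\xi(y_T)$ has the stated order, the second statement follows.

Finally, $\lambda_3/\partial_\xi e_\xi(y_T)\to(J_\alpha^{-1})_{33}>0$, so $\lambda_3>0$ for large $T$. As $y\to\infty$, (4) gives $s_{\ell_0}\sim\lambda_3y/\xi$ if $\xi>0$, and $s_{\ell_0}\sim\lambda_3y^2/2$ if $\xi=0$. In both cases $s_{\ell_0}'/s_{\ell_0}\to0$. For $\alpha>0$, the derivative
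$$
\psi'=d_\xi^\alpha\big\{s_{\ell_0}'-\alpha(1+\xi-e^{-y})\,s_{\ell_0}\big\}
$$
is therefore negative for all large $y$. ∎
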